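# Streaming Rank Estimation in Partial Orders: A Space Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In per-key quantile estimation, values with different keys cannot be compared, so the stream is only partially ordered. KLL-Polymer, the recent sketch of Guo et al., nevertheless achieves rank error $\varepsilon N$ on $N$ items with space linear in $1/\varepsilon$. We ask which partial orders allow this.

We answer the question for every infinite hereditary class of finite posets, in the model where items are accessed only by comparisons and the stream and query are fixed in advance. Let $F_t$ consist of $2t$ pairwise incomparable elements and one more element lying above exactly $t$ of them. If the class omits some $F_t$, a mergeable sketch with $O_t(\frac1\varepsilon\log^2\log\frac1\delta)$ items answers any one rank query with failure probability $\delta$. Otherwise $\Theta(\frac1{\varepsilon^2}\log\frac1\delta)$ items are necessary and sufficient. For fixed small $\delta$, the space complexity is therefore either $\Theta(1/\varepsilon)$ or $\Theta(1/\varepsilon^2)$. The main ingredient is a discrepancy theorem: every finite poset has a two-coloring under which all down-sets of width at most $w$ have imbalance bounded in terms of $w$ alone.

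## 1 Introduction

The rank of a query $q$ in a stream of $N$ items is the number of items that are at most $q$. A rank sketch reads the stream once and estimates this number within $\varepsilon N$, with probability at least $1-\delta$. A uniform sample of size $O(\varepsilon^{-2}\log\frac1\delta)$ does so under any order. For total orders, the **KLL sketch** [2] reduces the dependence on $\varepsilon$ to $1/\varepsilon$. It repeatedly sorts a buffer and keeps every second item.

Guo et al. [1] study streams of key-value pairs in which keys have no order and values of different keys are incomparable. Their sketch, **KLL-Polymer**, groups a buffer by key before sorting it. In the language of orders, it estimates ranks in an unknown disjoint union of chains, and it pays nothing for the number of chains.

Other data is partially ordered in less regular ways. Paths are ordered by the prefix relation, versions by ancestry, and events by causality. Such orders have no keys to group by. This raises the question of this paper: *for which partial orders can comparisons alone beat sampling, and by how much?*

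We show that a single family of obstructions decides the answer. Let $F_t$ be the poset on $a_1,\dots,a_t,b_1,\dots,b_t,q$ whose only strict relations are $a_i<q$. Throughout, $0<\varepsilon\le 1/24$ and $0<\delta<1/32$. The model is defined in Section 2.1.

**Theorem 1. Space Dichotomy.** *Let $\mathcal C$ be an infinite hereditary class of finite posets.*

1. *If $F_t\notin\mathcal C$ for some $t\ge2$, then $\mathcal C$ has a mergeable comparison-based rank sketch storing $t^{O(t)}\cdot\frac1\varepsilon\log^2\log\frac1\delta$ items. Every comparison-based rank sketch for $\mathcal C$ needs $\Omega(1/\varepsilon)$ items.*
2. *If $\mathcal C$ contains every $F_t$, then the space complexity of comparison-based rank estimation is $\Theta(\frac1{\varepsilon^2}\log\frac1\delta)$.*

For fixed $\delta$, no class has an intermediate exponent, and none needs even an extra factor of $\log\frac1\varepsilon$. The bound of [1] is the case of disjoint chains.

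An important family in the first case is that of posets of *local width* at most $w$, in which no element lies above $w+1$ pairwise incomparable elements. The whole poset may be arbitrarily wide. For this family, a second construction gives the right dependence on $w$ up to one logarithm.

**Theorem 2. Bounded Local Width.** *Let $x=\frac1\varepsilon\sqrt{w\log\frac1\delta}$. Posets of local width at most $w$ have a mergeable comparison-based rank sketch storing $O(x\log x)$ items. If $\log\frac1\delta\le w\le\varepsilon^{-2}\log\frac1\delta$, every comparison-based rank sketch for them needs $\Omega(x)$ items.*

Our sketch, **KLL-Poset**, uses the level structure of KLL. The new part is the compaction, which must halve a partially ordered buffer without knowing the future query. We cut the buffer into layers so that each item can determine the error made two or more layers below it. A few items in each layer then push that error back toward zero.

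Section 2 gives the model and reviews earlier work. Section 3 describes the sketch and reduces its analysis to one compaction. Section 4 constructs the compactions and proves the lower bounds. Section 5 concludes.

## 2 Problem Definition and Related Work

### 2.1 Problem Definition

All posets are finite, all subposets are induced, and $\log$ has base 2. An *antichain* is a set of pairwise incomparable elements. The *width* of a set is the size of its largest antichain. By Dilworth's theorem, a set of width $w$ splits into $w$ chains. An *ideal* is a downward closed set, and a *filter* is an upward closed set.

| Notation | Meaning |
|---|---|
| $\downarrow z$, $\uparrow z$ | Elements at most $z$, and at least $z$ |
| Local width | Largest width of a set $\downarrow z$ |
| $\chi$ | A coloring with values $\pm1$ |
| $\chi(X)$ | $\sum_{z\in X}\chi(z)$ |

*Table 1. Notation.*

**Definition 1.** A class of posets is **hereditary** if it is closed under isomorphism and subposets. It is **infinite** if it has arbitrarily large members. A poset is **$F_t$-free** if it has no subposet isomorphic to $F_t$.

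**Definition 2.** An instance for $\mathcal C$ consists of a universe $U\in\mathcal C$, a stream $e_1,\dots,e_N\in U$ with repetitions allowed, and a query $q\in U$. All are fixed in advance. After the stream, a **rank sketch** receives $q$. With probability at least $1-\delta$, it must estimate
$$\mathrm{rank}(q)=|\{i:e_i\le q\}|$$
within $\varepsilon N$.

**Definition 3.** A **comparison-based** sketch knows $\mathcal C$ but not $U$. It accesses items only by comparing two that it holds, including the arriving item or query. The outcome is $<$, $>$, $=$ or "incomparable". Discarded items cannot be recovered. Its **space** is the largest number of items retained between updates, over all instances and random choices. It is **mergeable** if its guarantee holds under every fixed tree of pairwise merges of data from one universe.

Our lower bounds allow unlimited additional memory. Our sketches retain $O(1)$ additional words per item.

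### 2.2 Quantile Sketches

Compaction-based sketches go back to Manku, Rajagopalan and Lindsay [3]. For total orders, the deterministic space complexity is $\Theta(\frac1\varepsilon\log(\varepsilon N))$ [4, 5]. KLL [2] stores $O(\frac1\varepsilon\log\log\frac1\delta)$ items, and its mergeable version stores $O(\frac1\varepsilon\log^2\log\frac1\delta)$. For keys of frequency at least $\theta N$, KLL-Polymer [1] stores $O(\frac1{\theta\varepsilon}\log^2\log\frac1\delta)$ items, improving on SQUAD [6]. Sorting and selection in posets were studied in [7], with the number of comparisons as the cost.

### 2.3 Discrepancy and Partial Orders

It is known that low-discrepancy colorings yield mergeable sketches; see Agarwal et al. [8] and Karnin and Liberty [9]. Section 3 is a version of this reduction, included with proof because we need a subgaussian form of it.

A poset on $b$ elements has at most $(b+1)^w$ ideals of width at most $w$. The general discrepancy bound for this growth rate is $O(b^{1/2-1/(2w)})$ for fixed $w\ge2$ [10]. It leads to sketches of size $\widetilde O(\varepsilon^{-2w/(w+1)})$. We prove that the discrepancy is independent of $b$.

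Constant discrepancy is known for set systems definable in graph classes of bounded expansion [11]. Knill [12] bounded the size of set families with locally bounded width. We know of no earlier constant discrepancy bound for ideals of bounded width, nor of a classification of posets by sketch size.

Our induction on width is in the spirit of on-line chain partitioning [13, 14]. Theorem 2 uses the reweighting method of Chazelle and Welzl [15], together with the harmonic counting behind Lomonosov's bound on cross-free families (see [16]).

## 3 KLL-Poset Algorithm

### 3.1 Data Structure and Operation

**Data Structure:** Fix integers $l\ge2$ and $s\ge0$, and let $r=\lceil\log l\rceil$. For a sketch of $n$ items, let $H$ be the least nonnegative integer with $n\le l2^H$, and put $h_0=\max\{0,H-s-r\}$.

The sketch has levels $h_0,\dots,H$, and an item in level $h$ has weight $2^h$. There may also be one *spare* item of weight less than $2^{h_0}$. For $0\le h<H$, define the capacity
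$$c_h=2\left\lceil \tfrac l2\left(\tfrac23\right)^{\max\{0,H-s-h\}}\right\rceil .$$
A one-item sketch holds its item in level 0.

**Key Operation: Compaction.** A *compaction rule* takes a buffer $B$ of even size and returns a random coloring with $\chi(B)=0$. Items colored $+1$ move up one level, and the others are discarded. In level $h$, this changes the estimated rank of $q$ by $2^h\chi(B\cap\downarrow q)$.

Call the rule *$\sigma$-subgaussian* if
$$\mathbb E\,e^{\lambda\chi(B\cap\downarrow q)}\le e^{\lambda^2\sigma^2/2}$$
for all $B$, $q$ and real $\lambda$. A coloring with $|\chi(B\cap\downarrow q)|\le\Delta$ for all $q$, multiplied by a uniform sign, is $\Delta$-subgaussian.

**Sampling:** We use the pivotal method [17] on two items of weights $u,u'<2^{h_0}$. Put $v=\min\{u+u',2^{h_0}\}$ and $v'=u+u'-v$. With probability $(u-v')/(v-v')$, the new weights are $(v,v')$. Otherwise they are $(v',v)$. Both expected weights are preserved. An item of weight zero is discarded, and an item of weight $2^{h_0}$ enters level $h_0$.

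**Merge and Insertion:** To merge, unite the two sketches and recompute $H$ and $h_0$. Apply sampling until at most one item has weight below $2^{h_0}$. Then, for $h=h_0,\dots,H-1$, compact level $h$ if it has at least $c_h$ items, leaving one behind if their number is odd. An insertion is a merge with a one-item sketch.

**Query:** Return the total weight of the stored items that are at most $q$.

### 3.2 A Running Example

Suppose level 0 holds six items forming a fork: $x<y<a<a'$ and $y<b<b'$. Coloring by the parity of height keeps either $\{x,a,b\}$ or $\{y,a',b'\}$. The query $b$ has rank 3, and its estimate is 4 or 2.

This rule fails once branches can rejoin. Consider $d$ stacked diamonds,
$$x_1<\{a_1,b_1\}<x_2<\{a_2,b_2\}<\dots<x_d<\{a_d,b_d\},$$
where each $a_i$ is incomparable to $b_i$. Parity gives all $x_i$ one color and all other items the opposite color. A query above the stack then has error $d$, although the width is only 2. Section 4 shows how to prevent such drift.

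### 3.3 Space Complexity

We use two standard martingale bounds.

**Lemma 3. Azuma's and Freedman's Inequalities [18].** *Let $X_i$ be a martingale difference sequence with sum $X$, and let $a>0$.*

- *Suppose each $X_i$ is conditionally $\sigma_i$-subgaussian, with $\sigma_i$ determined by the past and $\sum\sigma_i^2\le V$ always. Then $\mathbb P(|X|\ge a)\le2e^{-a^2/(2V)}$.*
- *Suppose $|X_i|\le W$ and the conditional variances always sum to at most $V$. Then $\mathbb P(|X|\ge a)\le2e^{-a^2/(2V+2Wa/3)}$.*

**Theorem 4.** *KLL-Poset retains at most $(s+4)l$ items. Suppose its rule is $\sigma$-subgaussian with $\sigma\ge1$. Fix a merge tree on $N$ items and a query, and let $H$ be the final height.*

1. *Sampling and the compactions in levels below $H-s$ contribute error at most $2\varepsilon N/3$, except with probability*
$$4\exp\left(-\frac{\varepsilon^2l^22^s}{108\sigma^2}\right).$$
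2. *If $|\chi(B\cap\downarrow q)|\le\Delta$ always, the remaining compactions contribute error at most $\Delta sN/l$.*

*Proof.* All operations preserve total weight, so level $H$ has at most $l$ items. Each of the next $s$ levels has at most $l$ items. The other levels have at most $2l+r$ in total. Adding the spare gives at most $(s+4)l$.

If $H=0$, the sketch is exact. Assume $H\ge1$, so that $2^H<2N/l$. From now on, $c_h$ and $h_0$ denote their final values. Capacities only decrease as a sketch grows.

*Number of compactions.* Fix $h<H$. Over all current sketches, count the weight that lies above level $h$ or belongs to a sketch whose lowest level exceeds $h$. This quantity never decreases and is at most $N$. Each compaction in level $h$ raises it by at least $c_h2^h$. The number of these compactions therefore satisfies
$$m_h\le \frac{N}{c_h2^h}.$$
For $h\ge H-s$ we have $c_h\ge l$. Hence these levels contribute at most $\sum_h m_h2^h\Delta\le\Delta sN/l$, which proves part 2.

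*Lower levels.* We have
$$\sum_{h<H-s}m_h\sigma^24^h\le\frac{\sigma^2N2^{H-s}}{l}\sum_{j\ge1}\left(\frac34\right)^j\le\frac{6\sigma^2N^2}{l^22^s}.$$
By Lemma 3, their error exceeds $\varepsilon N/3$ with probability at most $2\exp(-\varepsilon^2l^22^s/(108\sigma^2))$.

*Sampling.* If $h_0=0$, no sampling occurs. Otherwise put $W=2^{h_0}\le2N/(l^22^s)$. A sampling step changes two weights by $Y$ and $-Y$, where $\mathbb EY=0$ and $|Y|\le W$. It changes the estimate by $0$, $Y$ or $-Y$, according to which of the two items are at most $q$.

Consider the potential $\sum u\min\{u,W\}$, summed over the weights $u$ of all stored items. It is at most $NW$, and compactions do not decrease it. A sampling step increases it by
$$v^2+v'^2-u^2-u'^2=2\,\mathbb EY^2.$$
So the conditional variances sum to at most $NW/2$. By Lemma 3, the sampling error exceeds $\varepsilon N/3$ with probability at most
$$2e^{-\varepsilon^2N/(18W)}\le2e^{-\varepsilon^2l^22^s/36}.$$
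A union bound proves part 1. ∎

## 4 Compacting Partially Ordered Items

We first dispose of repetitions. Replace each element of $U$ by a chain of its occurrences, ordered arbitrarily, with one extra element on top to represent it as a query. This preserves local width.

It also preserves $F_t$-freeness for $t\ge2$. Two elements of a copy of $F_t$ that came from the same chain would have to be some $a_i$ and $q$. Another element $a_j$ would lie outside that chain and yet distinguish them, which is impossible. We may therefore treat every buffer as a poset of distinct elements.

### 4.1 Ideals of Bounded Width

Our main tool is the following theorem.

**Theorem 5.** *Let $f(1)=1$ and $f(w)=4w(w+1)f(w-1)$. For every $w\ge1$, every poset has a coloring with $|\chi(D)|\le f(w)$ for all ideals $D$ of width at most $w$.*

Its proof needs two lemmas.

**Lemma 6.** *Let $P$ have local width at most $u$. Suppose $|\chi(D)|\le\gamma$ for all ideals of width at most $u$. Then $|\chi(D)|\le2v\gamma$ for all ideals of width at most $v$.*

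*Proof.* Let $z_1,\dots,z_p$ be the maximal elements of $D$, so $p\le v$. Put $D_j=\bigcup_{i\le j}\downarrow z_i$. Then
$$\chi(D_j)-\chi(D_{j-1})=\chi(\downarrow z_j)-\chi(\downarrow z_j\cap D_{j-1}).$$
Both sets on the right are ideals of width at most $u$. Sum over $j$. ∎

**Peeling:** Fix $t\ge2$ and a poset $P$. Put $I_k=\emptyset$ for $k\le0$, and define
$$L_k=\{z\in P\setminus I_{k-1}:\ \mathrm{width}(\downarrow z\setminus I_{k-1})<t\},\qquad I_k=I_{k-1}\cup L_k .$$
Every minimal element of $P\setminus I_{k-1}$ belongs to $L_k$, so the layers partition $P$. Each $I_k$ is an ideal. Each $L_k$, as a poset, has local width at most $t-1$.

**Lemma 7.** *If $z\in L_k$ and $k\ge2$, then $\downarrow z\cap L_{k-1}$ contains an antichain of size $t$.*

*Proof.* Choose $y\le z$ minimal in $P\setminus I_{k-1}$. Since $y\notin L_{k-1}$, the set $\downarrow y\setminus I_{k-2}$ has an antichain of size $t$. This antichain avoids $y$, because $t\ge2$. By the minimality of $y$, it lies in $L_{k-1}$. ∎

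*Proof of Theorem 5.* For $w=1$, take $\chi(z)=(-1)^{|\downarrow z|}$. An ideal of width 1 is a chain, and this coloring alternates along it.

Let $w\ge2$, and peel with $t=w$. The key observation is that, for every ideal $D$ of width at most $w$,
$$z\in D\cap L_k\quad\Longrightarrow\quad D\cap I_{k-2}=\downarrow z\cap I_{k-2}.\tag{1}$$
To see this, let $x\in D\cap I_{k-2}$. By Lemma 7, there is an antichain $A\subseteq\downarrow z\cap L_{k-1}$ of size $w$. Since $D$ has width at most $w$, the element $x$ is comparable to some $a\in A$. Since $I_{k-2}$ is an ideal, $a\le x$ is impossible. Thus $x<a\le z$. The reverse inclusion holds because $D$ is an ideal.

*The coloring.* Put $\beta=2wf(w-1)$. The *height* of $z\in L_k$ is the largest size of a chain in $L_k$ with top $z$. Call $z$ a *controller* if its height is at most $\beta$, and *free* otherwise. Color the layers in increasing order, as follows.

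- The free elements of $L_k$ form a poset of local width at most $w-1$. Color it by induction. By Lemma 6, each of its ideals of width at most $w$ has imbalance at most $\beta$.
- A controller $z\in L_k$ receives $-1$ if $\chi(\downarrow z\cap I_{k-2})\ge0$, and $+1$ otherwise.

*The analysis.* Fix an ideal $D$ of width at most $w$, and put $S_k=\chi(D\cap I_k)$. By (1), all controllers in $D\cap L_k$ have color $-1$ if $S_{k-2}\ge0$, and color $+1$ otherwise.

Elements of equal height in a layer form an antichain, so $D\cap L_k$ has at most $w\beta$ controllers. If it contains a free element, it contains at least $\beta$ controllers, namely those on a longest chain below that element. The free elements contribute at most $\beta$ in absolute value. Writing $M=(w+1)\beta$, we obtain
$$S_k-S_{k-1}\in
\begin{cases}[-M,0]&\text{if }S_{k-2}\ge0,\\ [0,M]&\text{if }S_{k-2}<0.\end{cases}$$

We show by induction on $k$ that $S_k\le2M$. If $S_{k-2}\ge0$, then $S_k\le S_{k-1}\le2M$. If $S_{k-2}<0$, two steps of size at most $M$ give $S_k<2M$. The same argument with signs reversed gives $S_k\ge-2M$. Finally, $2M=f(w)$. ∎

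### 4.2 All $F_t$-Free Orders

In an $F_t$-free poset, a query can lie above an arbitrarily large antichain. Within a layer, however, either its ideal or the complement of its ideal will have small width. We therefore need one coloring that handles both ideals and filters.

**Lemma 8.** *For $u\ge1$, every poset $P$ has a coloring with $|\chi(X)|\le f(u)+2u^3$ for all ideals and all filters $X$ of width at most $u$.*

*Proof.* Let $P^-$ consist of the elements $z$ with $\mathrm{width}(\downarrow z)\le u$. Let $P^+$ consist of those with $\mathrm{width}(\uparrow z)\le u$. Color $P\setminus P^+$ by Theorem 5, and color $P^+\setminus P^-$ by Theorem 5 for the reversed order.

The ideals in question lie in $P^-$, and the filters lie in $P^+$. Each therefore meets only the part colored for it and the remaining set $Q=P^-\cap P^+$.

Choose a maximal antichain $A$ of $Q$. Assign each element of $Q$ to a comparable element $a\in A$, forming the *cell* of $a$. An antichain in this cell lies wholly in $\downarrow a$ or wholly in $\uparrow a$. So the cell splits into at most $u$ chains. Color each of these chains alternately.

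Consider any chain in $Q$, with bottom $x$ and top $y$. If it meets the cell of $a$, then $a\le y$ or $a\ge x$. At most $2u$ elements of $A$ satisfy this. Since $X\cap Q$ is a union of at most $u$ chains, it meets at most $2u^2$ cells, and hence at most $2u^3$ colored chains. It meets each in a prefix or a suffix, which has imbalance at most 1. ∎

**Lemma 9.** *Let $t\ge2$ and $G=6t^2\left(f(t-1)+2(t-1)^3\right)$. Every poset $P$ of local width at most $t-1$ has a coloring such that*

- *$|\chi(P)|\le1$;*
- *$|\chi(X)|\le G$ for all ideals of width less than $t^2$ and all filters of width less than $t$.*

*Proof.* Lemma 8 with $u=t-1$, followed by Lemma 6, gives a coloring $\chi_0$ that satisfies the second condition with $G/3$.

Take a linear extension of $P$, and negate the colors one at a time along it. The total moves from $\chi_0(P)$ to $-\chi_0(P)$ in steps of size 2. Stop when its absolute value is at most 1, and let $J$ be the negated prefix. Then
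$$\chi(X)=\chi_0(X)-2\chi_0(X\cap J)=2\chi_0(X\setminus J)-\chi_0(X).$$
If $X$ is an ideal, so is $X\cap J$. If $X$ is a filter, so is $X\setminus J$. In both cases $|\chi(X)|\le G$. ∎

Call an ideal $D$ **tame** if no antichain has $t$ elements in $D$ and $t$ elements outside $D$.

In an $F_t$-free poset with $t\ge2$, every $\downarrow q$ is tame. Indeed, a violating antichain cannot contain $q$. Its elements outside $\downarrow q$ cannot be above $q$, since they would then be above its other elements. Together with $q$, it would give a copy of $F_t$. Tameness passes to subposets, so $B\cap\downarrow q$ is a tame ideal of $B$ for every buffer $B$ and query $q$.

**Theorem 10.** *For $t\ge2$ there is $\Delta=t^{O(t)}$ with the following property. Every $F_t$-free poset $P$ of even size has a coloring with $\chi(P)=0$ and $|\chi(D)|\le\Delta$ for all tame ideals $D$.*

*Proof.* Peel with parameter $t$, obtaining nonempty layers $L_1,\dots,L_K$. We first establish two facts about a tame ideal $D$.

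**(A)** *If $D$ meets $L_k$, then $I_{k-2}\setminus D$ has width less than $t$.*

We may assume $k\ge3$. By Lemma 7, $D\cap L_{k-1}$ contains an antichain $A$ of size $t$. An element of $I_{k-2}\setminus D$ is not below a member of $A$, because $D$ is an ideal. It is not above one, because $I_{k-2}$ is an ideal. An antichain of $t$ such elements, together with $A$, would violate tameness.

**(B)** *For every $k$, either $D\cap L_k$ has width less than $t^2$, or $L_k\setminus D$ has width less than $t$.*

Otherwise, take antichains $A\subseteq D\cap L_k$ and $Y\subseteq L_k\setminus D$ of sizes $t^2$ and $t$. No element of $Y$ is below a member of $A$. Each is above at most $t-1$ members, since $L_k$ has local width at most $t-1$. At least $t^2-t(t-1)=t$ members of $A$ are then incomparable to all of $Y$. This violates tameness.

*Stragglers.* For each $j\le K-3$, fix an antichain $Z_j\subseteq L_{j+2}$ of size $t$, which exists by Lemma 7. For these $j$, call $x\in L_j$ a *straggler* if it fails to lie below some element of $Z_j$. Let $E$ be the set of all stragglers.

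Applying (A) to $\downarrow z$ for each $z\in Z_j$ shows that $E\cap L_j$ has width at most $t(t-1)$. Now take an antichain in $E$. Let $L_k$ be the highest layer it meets, and let $z$ be a member in that layer. Its members in $I_{k-2}$ lie outside $\downarrow z$, so by (A) there are at most $t-1$ of them. Consequently,
$$\mathrm{width}(E)\le2t(t-1)+(t-1)<2t^2 .$$

*The coloring.* Split $E$ into fewer than $2t^2$ chains, and color each alternately. Color each $L'_j=L_j\setminus E$ by Lemma 9. Since $|\chi(L'_j)|\le1$, we can negate whole sets $L'_j$ so that $|\sum_{i\le j}\chi(L'_i)|\le1$ for every $j$.

*The analysis.* Let $D$ be a nonempty tame ideal, and let $L_k$ be the highest layer it meets. If $j\le k-4$, then $Z_j\subseteq I_{k-2}$. By (A), $D$ contains an element of $Z_j$, and hence contains all of $L'_j$. These sets together contribute at most 1 to $|\chi(D)|$.

At most four other sets $L'_j$ meet $D$. By (B) and Lemma 9, each contributes at most $G+1$. The stragglers contribute at most $2t^2$. Thus
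$$|\chi(D)|\le\Delta_0:=2t^2+4G+5 .$$

Finally, $P$ itself is tame, so $|\chi(P)|\le\Delta_0$. Recolor $|\chi(P)|/2$ elements of the majority color. This makes $\chi(P)=0$ and changes every sum by at most $\Delta_0$. So $\Delta=2\Delta_0=t^{O(t)}$ suffices. ∎

*Proof of the upper bound in Theorem 1(1).* Use the coloring of Theorem 10 with a uniform sign, so that $\sigma=\Delta$. Set
$$s=\left\lceil\log\left(12\ln\tfrac4\delta\right)\right\rceil,\qquad l=\lceil3\Delta s/\varepsilon\rceil .$$
In Theorem 4, the top levels contribute at most $\varepsilon N/3$. The remaining error exceeds $2\varepsilon N/3$ with probability at most $4e^{-s^22^s/12}\le\delta$. The space is $(s+4)l=O(\Delta s^2/\varepsilon)$. ∎

The rule uses only comparisons within the buffer. It runs in polynomial time, because widths and chain partitions reduce to bipartite matching, and each round of the recursion partitions the elements.

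### 4.3 Reducing the Dependence on Width

For bounded local width, a different rule replaces $w^{O(w)}$ by $\sqrt w$, at the cost of a logarithm. A set *separates* a pair if it contains exactly one of its two elements.

**Lemma 11.** *Let $P$ have $b\ge2$ elements, and let $D$ be a random ideal of width at most $w$. Some pair is separated with probability at most $w(3+\ln b)/(b-1)$.*

*Proof.* Let $\eta$ be the smallest separation probability, and assume $\eta>0$. Put $p(x)=\mathbb P(x\in D)$ and
$$A_j=\{x:j\eta\le p(x)<(j+1)\eta\}.$$
If $x<y$, their separation probability is $p(x)-p(y)$. Hence each $A_j$ is an antichain, and
$$\sum_{x\in A_j}p(x)=\mathbb E|D\cap A_j|\le w.$$
This gives $|A_j|\le w/(j\eta)$ for $j\ge1$.

At most one element has $p(x)<\eta/2$, since two such elements would be separated with probability less than $\eta$. So $|A_0|\le1+2w/\eta$. At most $b$ of the sets $A_j$ are nonempty. Summing their sizes gives $b-1\le(w/\eta)(3+\ln b)$. ∎

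**Lemma 12.** *Every poset of even size $b\ge2$ can be split into pairs so that each ideal of width at most $w$ separates $O(w\log^2b)$ pairs.*

*Proof.* An ideal is determined by its maximal elements, so there are at most $(b+1)^w$ ideals of width at most $w$. Give each weight 1.

Repeatedly apply Lemma 11 to the unpaired elements, with ideals drawn in proportion to their weights and restricted to those elements. Take the resulting pair, and double the weights of the ideals that separate it. The final total weight is at most
$$(b+1)^w\prod_{i=2,4,\dots,b}\left(1+\frac{w(3+\ln b)}{i-1}\right)\le(b+1)^we^{w(3+\ln b)(1+\ln b)} .$$
An ideal that separates $\kappa$ pairs has weight $2^\kappa$. Taking logarithms proves the claim. ∎

*Proof of the upper bound in Theorem 2.* Pair the buffer by Lemma 12, and keep one uniformly chosen item from each pair, independently. Only separated pairs affect a query.

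Take $s=0$. Buffers then have at most $8l$ items, so the rule is $\sigma$-subgaussian with $\sigma^2=O(w\log^2l)$. By Theorem 4, it suffices that $\varepsilon^2l^2\ge108\sigma^2\ln\frac4\delta$. This holds for $l=\lceil Cx\log x\rceil$ with a sufficiently large constant $C$. ∎

This rule takes time $b^{O(w)}$ on a buffer of size $b$.

### 4.4 Space Lower Bound

Let $U_{m,j}$ be an antichain of size $m$ with one more element above exactly $j$ of its members. It is a subposet of $F_m$ and has local width $\max\{1,j\}$.

**Lemma 13.** *Let $g,w,m$ be positive integers with*
$$4g\le w\le m\le\frac{\sqrt{gw}}{12\varepsilon},\qquad\delta<32^{-g}.$$
*If $\mathcal C$ contains $U_{m,j}$ for all $0\le j\le w$, then every comparison-based rank sketch for $\mathcal C$ needs more than $m/2$ items.*

*Proof.* Let $N$ be any positive multiple of $m$. Stream $N/m$ copies of each element of an antichain of size $m$. Suppose the sketch retains a set $R$ of at most $m/2$ elements. Its state depends only on its own random bits.

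Independently, choose a uniform $w$-subset $T$ of the antichain. Toss a fair coin for each element of $T$, and place $q$ above exactly those whose coins show heads.

The variable $|T\setminus R|$ has mean at least $w/2$ and is at most $w$. So $|T\setminus R|\ge u:=\lceil w/4\rceil$ with probability at least $1/3$. In that event, fix $g$ disjoint blocks in $T\setminus R$, each of size $b=\lfloor u/g\rfloor\ge u/(2g)$.

Condition on everything except the coins in these blocks. The sketch's answer is now fixed. The true rank is
$$\mu+\frac N{2m}(Y_1+\dots+Y_g),$$
where $\mu$ is fixed and the $Y_i$ are independent sums of $b$ uniform signs.

Since $\mathbb EY_i^2=b$ and $\mathbb EY_i^4\le3b^2$, the Paley–Zygmund inequality gives $\mathbb P(Y_i^2\ge b/4)\ge3/16$. By symmetry, $\mathbb P(Y_i\ge\sqrt b/2)\ge3/32$. So with probability at least $(3/32)^g$, the rank exceeds $\mu$ by at least
$$\frac{Ng\sqrt b}{4m}\ge\frac Nm\sqrt{\frac{gw}{128}}>\varepsilon N .$$
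With the same probability, it is below $\mu$ by that amount. Any fixed answer is wrong throughout one of these two events.

The overall failure probability is at least $\frac13(3/32)^g\ge32^{-g}>\delta$. Some fixed instance therefore violates the guarantee. ∎

*Completion of Theorems 1 and 2.* Let $g$ be the largest integer with $32^{-g}>\delta$. Then $\frac1{10}\log\frac1\delta\le g\le\frac15\log\frac1\delta$. Put $w^*=\lfloor g/(144\varepsilon^2)\rfloor$, which is at least $4g$.

For Theorem 1(2), apply Lemma 13 with $w=m=w^*$. This gives $\Omega(\varepsilon^{-2}\log\frac1\delta)$. Uniform sampling gives the matching upper bound, by Hoeffding's inequality.

For Theorem 2, put $w'=\min\{w,w^*\}$. In the stated range, $w'\ge4g$ and $w'=\Theta(w)$. Apply Lemma 13 with $w'$ and $m=\lfloor\sqrt{gw'}/(12\varepsilon)\rfloor\ge w'$. This gives $\Omega(x)$.

It remains to prove the $\Omega(1/\varepsilon)$ bound in Theorem 1(1). By Ramsey's theorem, an infinite hereditary class contains all chains or all antichains. Let $m=\lfloor1/(3\varepsilon)\rfloor$, and stream $N/m$ copies of each element of a chain or antichain $x_1,\dots,x_m$.

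Choose $i$ uniformly. Add a new element $y$, immediately below $x_i$ in the chain case and incomparable to everything in the antichain case. Query $x_i$ or $y$ with equal probability. Their ranks differ by $N/m\ge3\varepsilon N$, and they compare identically with every stream element other than $x_i$. A sketch with at most $m/2$ items has discarded $x_i$ with probability at least $1/2$. It therefore fails with probability at least $1/4>\delta$. ∎

### 4.5 Analysis and Discussion

The same obstruction governs deterministic sketches.

**Corollary 14.** *Let $\mathcal C$ be hereditary, and let $N\ge2/\varepsilon$ be known in advance. If $\mathcal C$ omits some $F_t$, a deterministic comparison-based sketch answers all queries using $O_t(\frac1\varepsilon\log^2(\varepsilon N))$ items. Otherwise every such sketch needs at least $(1-2\varepsilon)N$ items.*

*Proof.* For the upper bound, we may assume $t\ge2$. Take $s=\lceil\log(\varepsilon N)\rceil$ and $l=\lceil\Delta s/\varepsilon\rceil$, and omit the random sign. Then $H\le s$ and no sampling occurs. The proof of Theorem 4(2) uses no randomness and bounds the whole error by $\varepsilon N$.

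For the lower bound, stream an antichain of size $N$. A query above no item is indistinguishable from a query above exactly the discarded items. So at most $2\varepsilon N$ items can be discarded. ∎

Table 2 applies Theorem 1 to some familiar classes.

| Order and query | Omitted poset | Space for fixed $\delta$ |
|---|---|---|
| Disjoint chains (per-key ranks) | $F_2$ | $\Theta(1/\varepsilon)$ |
| Forests, counting ancestors | $F_2$ | $\Theta(1/\varepsilon)$ |
| Histories in which each version's ancestry has width at most a fixed $w$ | $F_{w+1}$ | $\Theta(1/\varepsilon)$ |
| Linearly ordered tiers, incomparable within a tier | $F_2$ | $\Theta(1/\varepsilon)$ |
| Forests, counting descendants | None | $\Theta(1/\varepsilon^2)$ |
| Intervals ordered by precedence | None | $\Theta(1/\varepsilon^2)$ |
| Points in the plane ordered by dominance | None | $\Theta(1/\varepsilon^2)$ |

*Table 2. Comparison-based rank estimation in several classes.*

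Running the first row with accuracy $\theta\varepsilon$ recovers the space bound of KLL-Polymer. The lower bounds concern access through the partial order only. An algorithm that can read interval endpoints or coordinates may do better.

**Remark.** Guo et al. note that ordering the keys turns each per-key query into an interval of a total order. No such reduction, even with a bounded number of intervals, exists for forests. Take any linear order on the complete $(2d+1)$-ary tree of depth $d$. Walk down from the root, always choosing a child that is not adjacent in the linear order to an earlier vertex of the walk. At most $2d$ children are excluded at each step. The resulting ancestor set consists of $d+1$ separate intervals.

## 5 Conclusion

We have classified the infinite hereditary classes of posets by the space needed for comparison-based rank estimation. A class that omits some $F_t$ has a mergeable sketch matching the bound of KLL-Polymer, up to a factor depending on $t$. For every other class, uniform sampling is optimal.

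Two quantitative questions remain. We do not determine the optimal dependence on $\delta$ for $F_t$-free classes. We also do not know whether the bound $w^{O(w)}$ in Theorem 5 can be made polynomial in $w$.
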